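# ON SHOCK-FREE FLOW IN AN IDLE GAS PIPELINE: QUADRATIC FRICTION IS CRITICAL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether wall friction keeps the gas in a single pipe free of shocks when the nodal controls are constant and the stationary flow is zero. The model is the Euler system with a genuinely nonlinear pressure law and friction proportional to $|v|^{m-1}v$, $m>1$. The standard pipeline model has $m=2$. If both ends are closed and $m\ge2$, every nonconstant classical solution breaks down in finite time, however large the friction coefficient is. Here the data only have to satisfy an invariant region condition, which is void for ideal gas. If the pressure is held fixed at one end and $m\le 2$, all $C^1$-small data generate global classical solutions that converge to the stationary state. For $m=2$ we find their exact decay rate and limiting wave form. The exponent $2$ is sharp in both results, in the second under a concavity condition that the usual pressure laws satisfy.

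*Mathematics Subject Classification.* 35L50, 35L67, 35B40, 35Q93.

*Key words and phrases.* gas pipeline, nodal control, nonlinear friction, shock formation, global classical solution, critical exponent.

## 1. INTRODUCTION

Gas pipelines should be operated without shocks. Gugat and Sokolowski [6] enforce this in an optimal nodal control problem by a pointwise constraint on the state and its time derivative. They give conditions under which the optimal controls become constant, and they expect that constant controls drive the system to the stationary state. This raises the question whether, under constant controls, friction alone keeps the solution regular for all time.

If the stationary flow is not zero, the linearized friction is a damping term, and exponential stability can be proved for suitable boundary conditions, see [1], [8]. The recent turnpike theorem in [5] also assumes positive flow. In an idle pipe the linearized friction vanishes. Quadratic friction is then of the same order as the steepening of the waves, and the linearization gives no information.

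In this paper we settle this case for a single pipe with a closed valve at one end. We call the pipe *closed* if the other end is closed too, and *regulated* if the pressure is held constant there. The regulated pipe is the system of [6] for one edge and zero demand. The closed pipe models a section that has been isolated by valves. For friction proportional to $|v|^{m-1}v$ we obtain the following picture, for every length and every positive friction coefficient.

| | $1<m<2$ | $m=2$ | $m>2$ |
|---|---|---|---|
| Closed pipe: does every nonconstant solution break down? | no (Thm. 9.1) | **yes** (Thm. 5.1) | yes (Thm. 5.1) |
| Regulated pipe: do all $C^1$-small data give global solutions? | yes (Thm. 7.1) | **yes** (Thm. 7.1) | no (Thm. 9.3) |

The pressure law is assumed to be genuinely nonlinear. Theorem 5.1 holds for data of any size that satisfy the range condition (3.2), which is no restriction for ideal gas. Theorem 9.3 uses the concavity condition (2.4).

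Thus in the standard model no amount of friction prevents shocks between two closed valves, while any amount prevents them, for small data, behind a pressure regulator. In the latter case the amplitude of a nonstationary solution is asymptotic to a constant times $1/t$. The constant lies in $[4/\theta,8/\theta)$, where $\theta$ is the friction coefficient divided by the diameter (Theorem 8.1).

In the closed pipe, the region of compression shrinks at a rate at least proportional to the amplitude. This bounds the time integral of the amplitude, and for $m\ge2$ also the total damping that the gradients can ever receive. At a regulator, compression is reflected as rarefaction, so the steepening cancels to leading order over a round trip. For $m\le2$ friction dominates what remains.

Breakdown without friction is due to Lax [10], see also [9]. Linear damping [13] and dissipative boundary conditions [4] give global solutions for small data. For a prescribed damping coefficient of order $1/t$ the outcome depends on the size of the coefficient, see [14], [17]. In our problem the damping is generated by the solution, and its size plays no role. To our knowledge none of the theorems in the table was known.

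We use the integrating factor of [10] with a correction of the kind used for linear damping in [16]. The cancellation at an open end is familiar from formal nonlinear acoustics [15]. The averaged equation in Section 6 is a discrete form of the granular media equation, whose two-point limit states appear in [2]. The variational problem in Section 9 is closely related to the one solved in [3]. The question of exact decay rates for the semilinear wave equation is raised in [7].

## 2. THE EULER EQUATIONS WITH FRICTION

Let $\rho>0$ be the density, $q$ the mass flux and $v=q/\rho$ the velocity in a pipe $[0,L]$. For $\theta>0$ and $m>1$ we consider

$$(2.1)\qquad \rho_t+q_x=0,\qquad q_t+\Big(p(\rho)+\frac{q^2}{\rho}\Big)_x=-\rho f(v),\qquad f(v)=\kappa|v|^{m-1}v,\quad \kappa=\frac\theta2 .$$

For $m=2$ this is the model of [6]. Throughout, $p\in C^3(0,\infty)$ satisfies

$$(2.2)\qquad p'>0,\qquad 2p'+\rho p''>0 .$$

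Fix a reference density $\bar\rho$. Let $c=\sqrt{p'}$ and $h=\int_{\bar\rho}^\rho c(\varrho)\varrho^{-1}d\varrho$, and let $\mathcal H$ be the range of $h$. We regard $\rho$ and $c$ as functions of $h\in\mathcal H$ and put $\bar c=c(0)$. Since $c'(h)=\rho p''/(2p')$, we have $1+c'>0$. The Riemann invariants $r=h+v$ and $s=h-v$ satisfy

$$(2.3)\qquad r_t+(v+c)r_x=-f(v),\qquad s_t+(v-c)s_x=f(v).$$

In Theorem 9.3, and only there, we also assume

$$(2.4)\qquad c''(0)\le0 .$$

For ideal gas ($p$ proportional to $\rho$) we have $c'=0$, and for $p=\rho^\gamma$, $\gamma>1$, we have $c'=(\gamma-1)/2$. For the AGA law, where $p$ is proportional to $\rho/(1+b_0\rho)$ with $b_0\geq 0$, we have $c'=-b_0\rho/(1+b_0\rho)$. So (2.2) and (2.4) hold for all three laws named in [6].

## 3. THE NODE CONDITIONS

At the valve we prescribe $q(t,L)=0$. At $x=0$ we prescribe $q=0$ for the closed pipe and $p=p(\bar\rho)$ for the regulated pipe. With $\iota=1$ in the first case and $\iota=-1$ in the second, this reads

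$$(3.1)\qquad r(t,L)=s(t,L),\qquad r(t,0)=\iota\, s(t,0).$$

The initial data $(r_0,s_0)$ are $C^1$ and $C^1$-compatible with (3.1). We assume that

$$(3.2)\qquad r_0\text{ and }s_0\text{ take their values in a compact interval }K\subset\mathcal H .$$

For ideal gas $\mathcal H=\mathbb R$. For $p=\rho^\gamma$ with $1<\gamma\le3$, all subsonic data satisfy (3.2). Except in Sections 4 and 5 for the closed pipe, and in Corollary 10.1(b), $K$ is a small symmetric neighbourhood of $0$, so that $c\pm v\in[\bar c/2,2\bar c]$.

In the closed pipe we have $h_x=0$ at both ends. So the solution extends to a $2L$-periodic $C^1$ solution with $s(t,x)=r(t,-x)$.

We use the standard local theory [12]. There is a unique $C^1$ solution on a maximal interval $[0,T^*)$. If $T^*<\infty$ and the values of $r,s$ stay in $K$, then $|r_x|+|s_x|$ is unbounded. This is what we mean by breakdown or shock formation.

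Let $K(t)$ be the smallest interval that contains all values of $r(t,\cdot)$ and $s(t,\cdot)$. For the regulated pipe we require it to be symmetric about $0$. The *amplitude* $a(t)$ is half its length. Then $|v|\le a$, and $a=0$ holds only for a stationary state at rest.

Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $p,\bar\rho,L,\theta,m$ and $K$.

## 4. THE EVOLUTION ALONG THE RAYS

A *ray* follows a characteristic to a node and continues along the reflected characteristic. We put

$$(R,S,V,w)=(r,s,v,r_x)\quad\text{or}\quad (R,S,V,w)=(s,r,-v,-s_x)$$

on the pieces with $dx/dt=v+c$ and $dx/dt=v-c$, respectively. A dot denotes the derivative along the ray. On all pieces,

$$(4.1)\qquad \dot R=-f(V),\qquad V=\tfrac12(R-S),\qquad h=R-V .$$

Let $J>0$ be the infinitesimal distance to the neighbouring rays, that is, $J=|X_\xi|$ for a family of rays $X(t,\xi)$.

At a node the time lag $J/(c+V)$ is continuous. Differentiation of (3.1) shows that $(c+V)w$ is continuous at a closed end and changes sign at the regulator. So at a closed end, $V=0$ and $R,w,J$ are continuous. At the regulator we have $h=0$ and $V=R$, and

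$$(4.2)\qquad R\mapsto-R,\qquad wJ\mapsto-wJ,\qquad J\mapsto\frac{\bar c-R}{\bar c+R}\,J .$$

**Lemma 4.1.** *The intervals $K(t)$ are nonincreasing in $t$, and $a(t)\ge a(0)e^{-Ct}$.*

**Proof.** For $t\ge t_0$ let $d(t)$ be the largest distance of a value of $r(t,\cdot)$ or $s(t,\cdot)$ from $K(t_0)$. If $R>\max K(t_0)$, then $S-R\le d$, hence $\dot R\le f(d/2)$. The case $R<\min K(t_0)$ is symmetric, and reflections preserve the distance from $K(t_0)$. So $d(t)\le\int_{t_0}^t f(d/2)$, and $d=0$ by Gronwall's lemma. The second claim follows from $|\dot R|\le f(a)\le Ca$. ∎

Define

$$\mu(h)=\sqrt{\frac c\rho},\qquad A(h)=\frac{1+c'}{2\mu}>0,\qquad \Phi(R,V)=\int_0^V\frac{\mu}{2c}(R-z)\,f'(z)\,dz,$$

$$W=\mu w,\qquad Z=W+\Phi,\qquad j=J/\mu,\qquad k=-wJ .$$

**Lemma 4.2.** *Between reflections we have*

$$(4.3)\qquad \dot Z=-AW^2-\tfrac12f'(V)W+e,$$

$$(4.4)\qquad \frac{dj}{dt}=-Ak,\qquad \frac{d}{dt}(k-\Phi j)=\big(A\Phi-\tfrac12f'(V)\big)k-ej,$$

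*where $|\Phi|\le Cf(a)$ and $|e|\le Cf(a)f'(a)$.*

**Proof.** By symmetry it suffices to consider a piece with speed $v+c$. Differentiate the integral equations for $X$ and $R$ with respect to $\xi$, which requires only $C^1$ regularity. This gives

$$\dot J=\Big(\frac{1+c'}2w+\frac{c'-1}2s_x\Big)J,\qquad \frac d{dt}(wJ)=-\tfrac12f'(v)(w-s_x)J .$$

By (2.3), $\dot h=cs_x$ and $\dot v=-f-cs_x$. Since $\mu'/\mu=(c'-1)/(2c)$, we get $\dot\mu/\mu=\frac12(c'-1)s_x$. Hence $dj/dt=AWj=-Ak$ and

$$\dot W=-AW^2-\tfrac12f'W+\tfrac12\mu f's_x,\qquad \dot\Phi=-f\,\Big(\Phi_R+\frac{\mu f'}{2c}\Big)-\tfrac12\mu f's_x .$$

The sum is (4.3), with $e=-f\,(\Phi_R+\mu f'/(2c))$. The second equation in (4.4) follows from $k-\Phi j=-Zj$. The bounds follow from $|\Phi|+|\Phi_R|\le C|f(V)|$ and $f(a)\le Cf'(a)$. ∎

## 5. SHOCKS IN THE CLOSED PIPE

**Theorem 5.1.** *Consider the closed pipe with $m\ge2$. For all data with (3.2) and $a(0)>0$,*

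$$\frac{C^{-1}}{\|r_0'\|_\infty+\|s_0'\|_\infty}\le T^*\le\frac C{a(0)} .$$

*In particular, for ideal gas the only global classical solutions are the constant states at rest.*

**Proof.** We work with the periodic extension on $\mathbb R/2L\mathbb Z$, where $r(t,\cdot)$ has oscillation $2a(t)$. Put $a_0=a(0)$ and $A_0=\min_KA$. Since $m\ge2$, substitution of $W=Z-\Phi$ in (4.3) gives

$$(5.1)\qquad \dot Z=-AZ^2-BZ+e_1,\qquad |B|\le Ca(t),\quad |e_1|\le Ca(t)^3,\quad|\Phi|\le Ca(t)^2 .$$

So $|\dot Z|\le C(|Z|+a_0)^2$. Since $|Z(0)|+a_0\le C\|r_0'\|_\infty$, the lower bound follows. We prove the upper bound in two steps.

**Step 1: Small amplitude.** We claim that there are $M$ and $a_*>0$ such that $0<a_0\le a_*$ implies $T^*\le M/a_0$. Suppose that the solution exists on $[0,T]$ with $T=M/a_0$. Constants that depend on $M$ are denoted by $C_M$, and $a_0$ is small depending on $M$.

First we show that $Z$ almost keeps its sign. Where $Z>0$, (5.1) gives $\dot Z\le Ca_0Z+Ca_0^3$. The same inequality holds for $-Z$ where $0<-Z\le a_0$. By Gronwall's lemma, on $[0,T]$,

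$$Z(0)<0\ \Rightarrow\ Z\le C_Ma_0^2,\qquad\qquad Z(0)\ge0\ \Rightarrow\ Z\ge-C_Ma_0^2 .$$

Let $E(t)$ be the set of the positions at time $t$ of the rays with $Z(0)<0$. Then $r_x\le C_Ma_0^2$ on $E(t)$, and $r_x\ge-C_Ma_0^2$ outside $E(t)$. The negative part of $r_x$ has integral at least $2a(t)$. Label the rays by their initial position $\xi$. By (4.4),

$$\frac d{dt}\int_{E(0)}j\,d\xi=\int_{E(t)}A\,r_x\,dx\le-2A_0\,a(t)+C_Ma_0^2 .$$

The integral on the left is nonnegative, and initially it is at most $2L/\min_K\mu$. Therefore

$$2A_0\int_0^Ta(t)\,dt\le\frac{2L}{\min_K\mu}+C_MMa_0\le\frac{2L}{\min_K\mu}+1 .$$

So on every ray $\int_0^T|B|\,dt\le C$, with $C$ *independent of $M$*.

Choose a ray that starts at a point where $r_0'\le-a_0/L$, and put $Y=-Z\exp\int_0^tB$. With constants $C_1,C_2$ independent of $M$,

$$Y(0)\ge a_0/C_1,\qquad \dot Y\ge2Y^2/C_2-Ca_0^3 .$$

For small $a_0$ this implies $\dot Y\ge Y^2/C_2$. So $Y$ becomes infinite no later than $C_1C_2/a_0$. For $M>C_1C_2$ this is a contradiction, which proves the claim.

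**Step 2: Arbitrary amplitude.** Suppose that the solution exists on $[0,T+1]$. By (5.1) there is $C_3>2/A_0$ such that $\dot Z\le-A_0Z^2/2$ whenever $Z\le-C_3$. Such a value leads to blow-up in less than one unit of time. Hence $r_x\ge-C$ on $[0,T]$. By periodicity and $v(t,x)=\frac12(r(t,x)-r(t,-x))$, we obtain

$$\|r_x\|_{L^1}\le C,\qquad \|v_t\|_{L^1}\le C,\qquad v_x\ge-C .$$

So $g(t)=\|v(t)\|_{L^1}$ has Lipschitz constant $C$. Since $v(t,0)=0$, the one-sided bound gives $\|v(t)\|_\infty^2\le Cg(t)$. With $\Pi''=p'/\rho$, the energy identity

$$\frac d{dt}\int\Big(\tfrac12\rho v^2+\Pi(\rho)\Big)dx=-\kappa\int\rho|v|^{m+1}dx$$

yields $\int_0^Tg^{m+1}dt\le C$. For large $T$ there is therefore an interval $[t_0,t_0+2L/\min_Kc]\subset[0,T]$ on which $\int g^{m+1}\le C/T$. On this interval $|v|\le\eta(T)$, where $\eta(T)\to0$ as $T\to\infty$, independently of the solution.

Consider the $r$-characteristic from a maximum point of $r(t_0,\cdot)$ and the $s$-characteristic from a minimum point of $s(t_0,\cdot)$. For small $\eta$ their relative speed is at least $\min_Kc$, so they meet during this interval. At the meeting point $r-s=2v$. By (2.3) we get $2a(t_0)\le2\eta+Cf(\eta)$.

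So there is $T_1$, independent of the solution, such that $T^*>T_1+1$ implies $a(T_1)\le a_*$. Step 1 and Lemma 4.1 now give $T^*\le T_1+1+Me^{CT_1}/a_0\le C/a_0$. ∎

**Remark 5.2.** For data $\varepsilon(r_0,s_0)$ both bounds are of order $1/\varepsilon$, as in the case without friction. For $m\ge2$ friction changes only the constant.

## 6. THE RETURN MAP

From now on the data are small. We describe the solution by its value at the valve,

$$u(t)=h(t,L)=r(t,L)=s(t,L).$$

At the valve $u'=-cw$. The ray that leaves the valve at time $\tau$ has an outward leg and a return leg, and it comes back at a time $\Theta(\tau)$ close to $\tau+P$, where $P=2L/\bar c$. The map $\Theta$ is $C^1$ and increasing. We put

$$b(\tau)=\frac12\int_\tau^{\Theta(\tau)}f'(V)\,dt,\qquad t_n=\Theta^n(0),\qquad I_n=[t_n,t_{n+1}],\qquad a_n=a(t_n).$$

Let $\alpha_n$ be half the oscillation of $u$ on $I_n$ for the closed pipe, and $\alpha_n=\max_{I_n}|u|$ for the regulated pipe. Rays do not overtake each other, so every ray visits the valve during $I_n$. By (4.1),

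$$(6.1)\qquad \alpha_n\le a_n\le\alpha_n+Cf(a_n).$$

**Lemma 6.1.** *Let the solution exist up to the time $\Theta(\tau)$. Let $(z,j_0,k_0)$ and $(z_1,j_1,k_1)$ be the values of $(R,j,k)$ at the start and at the end of the round trip. Put $F=f(a(\tau))(j_0+|k_0|)$. Then*

$$(6.2)\qquad k_1=\iota\,k_0\,e^{-b(\tau)}+O(F).$$

*For the regulated pipe we also have*

$$(6.3)\qquad \frac{j_1}{\bar c+z_1}=\frac{j_0}{\bar c+z}+k_0\Delta+O\big(b(\tau)|k_0|+F\big),\qquad \Delta=\frac{\int_{\rm ret}A\,dt}{\bar c-z}-\frac{\int_{\rm out}A\,dt}{\bar c+z},$$

*and $\Delta=O\big(|z|+\int|V|\,dt+f(a(\tau))\big)$.*

**Proof.** The system (4.4) is linear in $(j,k-\Phi j)$ with bounded coefficients. So $j$ and $k$ are $O(j_0+|k_0|)$ on the round trip. The function $\tilde k=k-\Phi j=k+O(F)$ satisfies $d\tilde k/dt=-\frac12f'(V)\tilde k+O(F)$. Hence

$$k(t)=k_0\exp\Big(-\frac12\int_\tau^tf'(V)\Big)+O(F)$$

on the outward leg, and the same holds with the factor $\iota$ on the return leg. This gives (6.2).

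For (6.3), integrate $dj/dt=-Ak$ over both legs and apply (4.2). The value of $R$ that arrives at the regulator and the value $-z_1$ both equal $z+O(f(a(\tau)))$.

Finally, $L=\int(c+V)\,dt$ on each leg. So both integrals in $\Delta$ equal $A(0)L/\bar c+O(\int(|R|+|V|)\,dt)$. ∎

Let $\hat V=V$ on the outward leg and $\hat V=\iota V$ on the return leg. By (4.1),

$$(6.4)\qquad \iota\,u(\Theta(\tau))=u(\tau)-\int_\tau^{\Theta(\tau)}f(\hat V)\,dt .$$

The next lemma compares this integral with

$$G_n(z)=\frac12\int_{I_n}\Big[f\Big(\frac{z-u(\xi)}2\Big)+f\Big(\frac{z-\iota u(\xi)}2\Big)\Big]d\xi .$$

**Lemma 6.2.** *If $\varepsilon=\|(r_0,s_0)\|_{C^1}$ is small, the solution exists on $I_0$ and has $C^1$ norm $O(\varepsilon)$ there.*

*Moreover, there is $\delta_*>0$ with the following property. Let the solution exist on $[0,t_{n+1}]$ and let*

$$\delta_n:=a_n+\max_{I_n}|u'|\le\delta_* .$$

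*Then it exists on $[0,t_{n+2}]$, we have $r_x,s_x=O(\delta_n)$ on $[t_n,t_{n+2}]$, and $\Theta'=1+O(\delta_n)$ on $I_n$.*

*For $\tau\in I_n$ and $z=u(\tau)$ there are piecewise $C^1$ maps $T_1,T_2$ on $I_n$ that together parametrize $[\tau,\Theta(\tau)]$ exactly once, up to finitely many points, with $T_i'=\frac12+O(\delta_n)$ and*

$$(6.5)\qquad \hat V(T_1(\xi))=\frac{z-u(\xi)}2+O(f(a_n)),\qquad \hat V(T_2(\xi))=\frac{z-\iota u(\xi)}2+O(f(a_n)).$$

*In particular,*

$$(6.6)\qquad \iota\,u(\Theta(\tau))=z-G_n(z)+O\big(f(a_n)(\delta_n+f'(a_n))\big).$$

**Proof.** For $t\ge t_n$, (4.3) gives $|\dot Z|\le C(Z^2+|Z|+a_n)$. A reflection changes $|Z|+a_n$ by a bounded factor. Every ray visits the valve during $I_n$, and there $Z=O(\delta_n)$. Gronwall's lemma, applied forward and backward in time, gives $w=O(\delta_n)$ on $[t_n,t_{n+1}+2P]$ as long as the solution exists. So it exists on this whole interval, which contains $t_{n+2}$. The same argument, started from the initial data, proves the first assertion. Along a round trip $J$ and the speed change by factors $1+O(\delta_n)$, so $\Theta'=1+O(\delta_n)$.

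For $\xi\in[\tau,\Theta(\tau)]$, let $T_{\rm out}(\xi)$ be the time at which the outward leg meets the characteristic that arrives at the valve at time $\xi$. Let $T_{\rm ret}(\xi)$ be the time at which the return leg meets the characteristic that leaves the valve at time $\xi$. These maps parametrize the two legs. At the meeting point the crossing family has $J=c\,(1+O(\delta_n))$, and the relative speed is $2c$. So both maps have derivative $\frac12+O(\delta_n)$. At the meeting point we also have $S=u(\xi)+O(f(a_n))$.

For $\xi\in I_n$ define

$$(T_1,T_2)(\xi)=(T_{\rm out},T_{\rm ret})(\xi)\ \text{ if }\xi\ge\tau,\qquad (T_1,T_2)(\xi)=(T_{\rm ret},T_{\rm out})(\Theta(\xi))\ \text{ if }\xi<\tau .$$

Since $u(\Theta(\xi))=\iota u(\xi)+O(f(a_n))$, we obtain (6.5). Substitution in (6.4) gives (6.6). ∎

Since $G_n'=O(f'(a_n))$ on $K(t_n)$, the map $z\mapsto z-G_n(z)$ is increasing there. For the regulated pipe it is also odd.

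## 7. EXISTENCE OF A GLOBAL SOLUTION IN THE REGULATED PIPE

**Theorem 7.1.** *Consider the regulated pipe with $1<m\le2$. There is $\varepsilon_0>0$ such that $\varepsilon=\|(r_0,s_0)\|_{C^1}\le\varepsilon_0$ implies $T^*=\infty$, and for all $t\ge0$*

$$\|(r,s)(t)\|_{C^1}\le C\varepsilon,\qquad a(t)\le C(1+t)^{-1/(m-1)} .$$

**Proof.** We decrease $\delta_*$ where necessary and show by induction that $\delta_n\le\delta_*$. For $n=0$ this follows from Lemma 6.2. Assume that it holds up to the index $n$.

*The amplitude.* Since $f$ is convex on $[0,\infty)$, we have $G_n(\alpha_n)\ge|I_n|f(\alpha_n/2)$. By (6.1) and (6.6),

$$(7.1)\qquad \alpha_{n+1}\le\alpha_n-C^{-1}f(a_n),\qquad\text{hence}\qquad\sum_{i\le n}f(a_i)\le C\varepsilon .$$

*The damping.* Let $\ell_n=\int_{I_n}|u|$, $\tau\in I_n$ and $z=u(\tau)$. Since $|z-u|+|z+u|\ge|z|+|u|$, (6.5) yields

$$(7.2)\qquad |z|+\ell_n\le C\int_\tau^{\Theta(\tau)}|V|\,dt+Cf(a_n)\le Cb(\tau)+Cf(a_n).$$

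The last step uses $|V|\le Cf'(V)$, which holds because $m\le2$.

*The derivative.* Label the rays by $\tau$. Then in Lemma 6.1

$$j_0=\frac c\mu(z),\qquad k_0=u'(\tau),\qquad j_1=\frac c\mu(z_1)\,\Theta'(\tau),\qquad k_1=u'(\Theta(\tau))\,\Theta'(\tau).$$

Define

$$N(z)=\frac{c(z)}{\mu(z)(\bar c+z)},\qquad y=\frac{|u'|}{N(u)} .$$

By (7.2) we have $\Delta=O(b(\tau)+f(a_n))$. So (6.3) becomes

$$(7.3)\qquad N(u(\Theta(\tau)))\,\Theta'(\tau)=N(u(\tau))\big[1+O\big(b(\tau)y(\tau)+f(a_n)\big)\big].$$

Divide (6.2) by (7.3). Since $b$ and $y$ are small, we obtain

$$(7.4)\qquad y(\Theta(\tau))\le\big(1-\tfrac12b(\tau)\big)\,y(\tau)+Cf(a_n).$$

By (7.1) and (7.4), $y\le C\varepsilon$ on $I_{n+1}$, with $C$ independent of $n$. Hence $\delta_{n+1}\le C\varepsilon\le\delta_*$ if $\varepsilon_0$ is small. This closes the induction.

Since $t_n$ is comparable to $n$, the solution is global. Lemma 6.2 gives the $C^1$ bound, and (7.1) gives $\alpha_n\le Cn^{-1/(m-1)}$. ∎

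## 8. THE STATE APPROACHES THE STATIONARY STATE

For the standard friction law the decay can be described exactly.

**Theorem 8.1.** *Let $m=2$ and $a(0)>0$ in Theorem 7.1. Then $\|(r,s)(t)\|_{C^1}\to0$. There is a number $\beta\in(0,1]$, depending on the data, such that*

$$(8.1)\qquad \lim_{t\to\infty}t\,a(t)=\frac8{(1+\beta)\,\theta},$$

*and for every $\eta\in(0,1)$*

$$(8.2)\qquad \lim_{t\to\infty}\frac1P\,\big|\{\xi\in[t,t+P]:\ |u(\xi)|>\eta\,a(t)\}\big|=\beta .$$

The limit (8.2) does not depend on $\eta$. So the pressure signal at the valve becomes a rectangular wave: asymptotically, $u/a$ takes only the values $\pm1$ and, if $\beta<1$, the value $0$.

**Proof. Step 1: The errors are summable.** Let $y_n=\max_{I_n}y$. By (7.2) and (7.4),

$$y_{n+1}\le(1-C^{-1}\ell_n)\,y_n+Ca_n^2 .$$

Since $\sum a_n^2<\infty$, the sequence $y_n$ converges and $\sum\ell_ny_n<\infty$. Hence $\epsilon_n=\delta_n\ell_n+a_n^2$ is summable.

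Summation of (7.4) along an orbit gives $\sum_n(by)(\Theta^n(\tau))\le C\varepsilon$. By (7.3), the functions $(\Theta^n)'$ on $I_0$ are uniformly bounded above and away from $0$, and they converge pointwise to a function $J_\infty$. We have $\int_{I_0}J_\infty=\lim|I_n|=P$.

Next we refine (6.6). Subtract the constant $f(z/2)$ from the integrand in (6.4). Its integral is $f(z/2)|I_n|+O(a_n^3)$, since each round trip lasts $P+O(a_n)$. By (6.5) the remaining integrand is $O(a_n|u(\xi)|+a_n^3)$. So replacing $T_i'$ by $\frac12$ costs $O(a_n\epsilon_n)$, and

$$(8.3)\qquad -u(\Theta(\tau))=z-G_n(z)+O(a_n\epsilon_n),\qquad \alpha_{n+1}=\alpha_n-G_n(\alpha_n)+O(a_n\epsilon_n).$$

By Lemma 4.1 and (6.1), $\alpha_n>0$. By (8.3), $1/\alpha_{n+1}-1/\alpha_n\le C$. Hence $\sum\alpha_n=\infty$.

**Step 2: The normalized signal converges.** For $z\ge0$ a direct computation gives

$$G_n(z)=\frac\kappa4\int_{I_n}\big[2z|u|+(z-|u|)_+^2\big]\,d\xi .$$

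For $\tau\in I_0$ put $\omega_n(\tau)=|u(\Theta^n(\tau))|/\alpha_n\in[0,1]$. For $0<x\le1$ put

$$g_n(x)=\frac{G_n(\alpha_nx)}{\alpha_n^2\,x}=\frac\kappa4\int_{I_0}\Big[2\omega_n+\frac{(x-\omega_n)_+^2}x\Big](\Theta^n)'\,d\xi .$$

This function is nondecreasing in $x$. Dividing the two relations in (8.3), we obtain

$$(8.4)\qquad \omega_{n+1}\ge\omega_n+\alpha_n\omega_n\big(g_n(1)-g_n(\omega_n)\big)-C\epsilon_n\ge\omega_n-C\epsilon_n,$$

where the middle term is $0$ if $\omega_n=0$. So $\omega_n$ converges pointwise to a function $\omega$. Choose $n$ with $C\sum_{i\ge n}\epsilon_i<\frac12$. Since $\omega_n>\frac34$ on some interval, $\omega>\frac14$ on that interval.

**Step 3: The limit has two values.** By dominated convergence, $g_n$ converges locally uniformly on $(0,1]$ to the function $g$ given by the same integral with $\omega$ and $J_\infty$.

Suppose that $0<\omega(\tau)<1$ for some $\tau$. Then (8.4) and $\sum\alpha_n=\infty$ force $g(1)=g(\omega(\tau))$. For $x<1$ we have $(x-\omega)_+^2/x<(1-\omega)^2$ wherever $\omega<1$. So $\omega=1$ almost everywhere. In all cases, therefore, $\omega\in\{0,1\}$ almost everywhere. Put

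$$\beta=\frac1P\int_{I_0}\omega J_\infty\,d\xi\in(0,1].$$

Then $\ell_n/\alpha_n\to\beta P$, so $\sum\ell_n=\infty$. By Step 1, $y_n\to0$. Hence $\delta_n\to0$, and Lemma 6.2 gives the convergence in $C^1$. We also get $\epsilon_n=o(a_n)$, so (8.3) implies

$$\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\to g(1)=\frac\kappa4(1+\beta)P .$$

Together with $t_n/n\to P$, (6.1) and $\kappa=\theta/2$, this proves (8.1).

For $t=\Theta^n(\tau)$ with $\tau\in I_0$, the interval $[t,t+P]$ differs from $\Theta^n([\tau,t_1])\cup\Theta^{n+1}([0,\tau])$ by a set of length $O(a_n)$. Moreover $a(t)/\alpha_n\to1$ and $\alpha_{n+1}/\alpha_n\to1$. So (8.2) follows by dominated convergence. ∎

## 9. THE EXPONENT TWO IS SHARP

First we show that Theorem 5.1 fails for all $m\in(1,2)$.

**Theorem 9.1.** *Consider the closed pipe with $1<m<2$. There is a nonempty open set of nonconstant functions $\varphi\in C^1(\mathbb R/2L\mathbb Z)$ with the following property. For all sufficiently small $\varepsilon>0$, the data $r_0(x)=\varepsilon\varphi(x)$, $s_0(x)=\varepsilon\varphi(-x)$ generate a global classical solution.*

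The proof rests on a variational lemma. Let $\nu$ be a probability measure on $\mathbb R$ with finite moment of order $m+1$ and standard deviation $\sigma>0$. Define

$$D=\iint|x-y|^{m+1}d\nu\,d\nu,\qquad Q=\frac D{\sigma^{m+1}},\qquad\lambda=\frac D{2\sigma^2},\qquad\psi(z)=\int|z-y|^{m-1}(z-y)\,d\nu(y).$$

Let $Q_*$ be the infimum of $Q$ over all such measures. By Jensen's inequality, $Q_*\ge1$.

**Lemma 9.2.** *Let $1<m<2$ and $0<\gamma<1$. There is $\eta>0$ such that $Q\le Q_*+\eta$ implies $\psi'\ge\frac{1+\gamma}2\lambda$ on $\mathbb R$.*

**Proof.** By translation and scaling we may assume mean $0$ and variance $1$. A sequence with $Q\to Q_*$ has bounded moments of order $m+1>2$. So a subsequence converges weakly, together with its first two moments. By lower semicontinuity the limit $\nu$ is a minimizer. The functions $\psi'(z)=m\int|z-y|^{m-1}d\nu(y)$ converge uniformly, because the kernel is uniformly Hölder continuous. It therefore suffices to prove $\psi'\ge\lambda$ for a minimizer.

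Differentiation of $Q((1-t)\nu+t\delta_z)$ at $t=0$, where $\delta_z$ is a Dirac mass, gives

$$H(z):=\int|z-y|^{m+1}d\nu(y)-D-\frac{m+1}4D\,(z^2-1)\ge0 .$$

Since $\int H\,d\nu=0$, the function $H$ vanishes on the support of $\nu$. So $H''=(m+1)(\psi'-\lambda)\ge0$ there. On each bounded gap of the support $\psi'$ is concave, since $m<2$. On an unbounded gap it increases with the distance from the support. Hence $\psi'\ge\lambda$ everywhere. ∎

**Proof of Theorem 9.1.** Fix $\gamma\in(m-1,1)$ and take $\eta$ from Lemma 9.2. We use the nonconstant $\varphi$ whose distribution under the normalized Lebesgue measure satisfies $Q<Q_*+\eta$. This set is open. It is nonempty, since a quantile function can be approximated in $L^{m+1}$ by smooth periodic functions.

Let $\nu_n$ be the distribution of $u$ on $I_n$, with the associated quantities $\sigma_n,D_n,Q_n,\lambda_n,\psi_n$. Then $G_n=\kappa_n\psi_n$ with $\kappa_n=2^{-m}\kappa|I_n|$. We prove by induction that the solution exists on $[0,t_{n+1}]$ and

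$$(9.1)\qquad 0<\sigma_n\le\sigma_0,\qquad\alpha_n\le M\sigma_n,\qquad Q_n\le Q_*+\eta,\qquad\max_{I_n}|u'|\le\sigma_n^\gamma .$$

On $I_0$ we have $u(\tau)=\varepsilon\varphi(L-\bar c\tau)+o(\varepsilon)$ and $u'=O(\varepsilon)$. So (9.1) holds for $n=0$ if $M$ is large and $\varepsilon$ is small, and the bound for $Q_0$ holds with a fixed margin. We also require $(M/2)^{m-1}\ge Q_*+\eta$. Constants may now depend on $M$ and $\gamma$, and $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $n$.

Assume (9.1) up to the index $n$. Then $\lambda_n=\frac12Q_n\sigma_n^{m-1}$ is comparable to $\sigma_n^{m-1}$. Put $\epsilon_n=\sigma_n^\gamma+\sigma_n^{2m-2}=o(\lambda_n)$. By Lemma 6.2, on $I_n$,

$$u\circ\Theta=u-\kappa_n\psi_n(u)+O(\sigma_n\epsilon_n),\qquad\Theta'=1+O(\epsilon_n).$$

Both $D$ and $2\sigma^2=\iint|x-y|^2d\nu\,d\nu$ have nonnegative integrands. So the factor $\Theta'$ changes them only by factors $1+O(\epsilon_n)$. Moreover $\int\psi_n\,d\nu_n=0$ and $\int z\psi_n\,d\nu_n=\lambda_n\sigma_n^2$. By the Cauchy–Schwarz inequality, $\int\psi_n^2\,d\nu_n\ge\lambda_n^2\sigma_n^2$. Taylor expansion now gives

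$$(9.2)\qquad\sigma_{n+1}=\sigma_n\big(1-\kappa_n\lambda_n+O(\epsilon_n)\big),$$

$$D_{n+1}=D_n-2(m+1)\kappa_n\int\psi_n^2\,d\nu_n+O(D_n\epsilon_n)\le D_n\big(1-(m+1)\kappa_n\lambda_n+C\epsilon_n\big).$$

Hence $0<\sigma_{n+1}\le\sigma_n-C^{-1}\sigma_n^m$ and $Q_{n+1}\le Q_n+C\epsilon_n$. Comparison with an integral yields

$$\sum_{i\le n}\epsilon_i\le C\big(\sigma_0^{\gamma-m+1}+\sigma_0^{m-1}\big)=o(1).$$

So $Q_{n+1}\le Q_*+\eta$.

By convexity, the values of $\psi_n$ at the maximum and at the minimum of $u|_{I_n}$ differ by at least $2\alpha_n^m$. Therefore

$$\alpha_{n+1}\le\alpha_n\big(1-\kappa_n\alpha_n^{m-1}+C\epsilon_n\big).$$

If $\alpha_n/\sigma_n\ge M/2$, then $\alpha_n^{m-1}\ge2\lambda_n$, and this ratio decreases by (9.2). Otherwise it stays below $M$ in one step.

Finally, (6.5) and the Hölder continuity of $f'$ give $b(\tau)=\kappa_n\psi_n'(u(\tau))+o(\lambda_n)$. By (6.2) and Lemma 9.2,

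$$\max_{I_{n+1}}|u'|\le\sigma_n^\gamma\Big(1-\frac{1+\gamma}2\kappa_n\lambda_n+o(\lambda_n)\Big)+C\sigma_n^m .$$

Since $\sigma_n^m=o(\sigma_n^\gamma\lambda_n)$ and $\frac{1+\gamma}2>\gamma$, (9.2) shows that the right-hand side is at most $\sigma_{n+1}^\gamma$. This closes the induction. ∎

Next we show that Theorem 7.1 fails for all $m>2$.

**Theorem 9.3.** *Consider the regulated pipe with $m>2$, and assume (2.4). There are smooth data with arbitrarily small $C^1$ norm for which $T^*<\infty$.*

**Proof.** Fix a small $\varepsilon>0$ and $\varphi\in C_c^\infty(-1,1)$ with $\max|\varphi|=1$. For small $d>0$ let

$$r_0(x)=\varepsilon d\,\varphi\Big(\frac{x-L/2}d\Big),\qquad s_0=0 .$$

The $C^1$ norm is $O(\varepsilon)$, and $a_0=\varepsilon d$. Suppose that the solution exists on $[0,M/a_0]$. Below, $o(\cdot)$ refers to $d\to0$ with $\varepsilon$ and $M$ fixed. Since $m>2$, we have $f(a_0)=o(a_0^2)$ and $f'(a_0)=o(a_0)$. In particular, $|R|$ changes only by $o(a_0)$ along each ray.

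*The pulse stays narrow.* The pulse consists of the rays that start to the right from $[L/2-d,L/2+d]$. All other rays carry $R=o(a_0)$, and so do the two rays that bound the pulse. Unfold the pipe to a circle of length $2L$ on which all rays move in the same direction, and let $\Lambda(t)$ be the length of the pulse.

Opposite rays have relative speed at least $\bar c$. So during a time interval of length $P$, a ray meets the pulse for a time at most $C\sup\Lambda$. At all other times it has $S=o(a_0)$. The speed of a ray is $\bar c+O(|R|+|S|)$. Hence $\Lambda$ grows by at most $Ca_0\sup\Lambda+o(a_0)$ on such an interval. There are $O(M/a_0)$ intervals, so the discrete Gronwall lemma gives $\Lambda=o(1)$ throughout.

*The steepening accumulates.* It follows that $\int|S|\,dt=o(a_0)$ on each round trip. Up to errors $o(a_0)$ in $L^1$, we thus have $h=V=z/2$ on the outward leg and $h=V=-z/2$ on the return leg. So in Lemma 6.1

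$$\Delta=g(-z)-g(z)+o(a_0),\qquad g(z)=\frac{L\,A(z/2)}{(\bar c+z)\,(c(z/2)+z/2)} .$$

By (2.4) and $c'>-1$,

$$\frac{g'(0)}{g(0)}=\frac{c''(0)}{2(1+c'(0))}-\frac{5+3c'(0)}{4\bar c}<0 .$$

Hence $\Delta=\Gamma z+o(a_0)$ with $\Gamma=-2g'(0)>0$.

Choose $\xi_0$ with $\chi:=\varepsilon\varphi(\xi_0)\varphi'(\xi_0)>0$. Follow the ray of the pulse that starts at $L/2+d\xi_0$, with $J(0)=1$. Initially $Rk=-\chi a_0$. Let $(z_n,j_n,k_n)$ be the values of $(R,j,k)$ at its successive visits to the valve. By (4.4), at the first visit $j\le C$ and $k=k(0)+o(1)$.

As long as $j_n$ stays bounded, (4.1) and (6.2) give $z_{n+1}=-z_n+o(a_0^2)$ and $k_{n+1}=-k_n+o(a_0)$. Hence $z_nk_n=-\chi a_0+o(a_0)$, and (6.3) yields

$$\frac{j_{n+1}}{\bar c+z_{n+1}}\le\frac{j_n}{\bar c+z_n}-\frac12\Gamma\chi a_0 .$$

So $j_n$ does stay bounded. It becomes negative after at most $C/(\Gamma\chi a_0)$ round trips, with $C$ independent of $M$. For large $M$ and small $d$ this contradicts $j>0$. ∎

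## 10. CONSEQUENCES FOR NODAL CONTROL

As in [6], let the controls be $C^1$ functions that are added to the prescribed nodal values and are compatible with the initial state.

**Corollary 10.1.** *Let $m=2$.*

*(a) Let the pressure be controlled at $x=0$ and the flow at $x=L$. For each $T_1>0$ there are $\varepsilon_1,C_1>0$ with the following property. If $(r_0,s_0)$ and the controls have $C^1$ norm at most $\varepsilon\le\varepsilon_1$, and the controls vanish for $t\ge T_1$, then the solution is global. The $C^1$ norm of $(r,s)$ in $(t,x)$ is at most $C_1\varepsilon$, and the state converges to the stationary state.*

*(b) Let the flow be controlled at both ends. If the controls vanish on $[T_1,T]$, the solution is classical there, and its state at $T_1$ satisfies (3.2), then $a(T_1)\le C/(T-T_1)$.*

**Proof.** By the theory of semi-global solutions [11], compatible data and controls of sufficiently small $C^1$ norm $\varepsilon$ generate a classical solution on $[0,T_1]$ with $C^1$ norm at most $C(T_1)\varepsilon$. Theorems 7.1 and 8.1, applied from the time $T_1$, give (a). Part (b) follows from Theorem 5.1. ∎

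In case (a) the state constraint of [6] is inactive for small $\varepsilon$, whatever the time horizon. In case (b) the controls can be switched off for good only after they have brought the gas exactly to rest.

## 11. CONCLUSION

For an idle pipe with quadratic friction, the node condition decides whether constant controls allow shock-free operation. With a pressure regulator, the convergence expected in [6] holds for $C^1$-small data, at the exact rate $1/t$. Between two closed valves, every nonconstant solution with (3.2) breaks down. For the usual pressure laws, $m=2$ is the only exponent $m>1$ for which both of these existence and breakdown statements hold.

The results concern the model in which the power law is kept down to zero velocity. The proofs use that a ray is totally reflected at the nodes. Junctions at which rays split, and pipes with regulators at both ends, are not covered.
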